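# Efficient inference from a single Darcy source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We decide when one source can make every smooth linear functional of the Darcy conductivity estimable at the parametric rate. The domain is diffeomorphic to a ball, and the conductivity ranges over a uniformly positive Sobolev class of arbitrary radius and sufficiently high smoothness. Such a source exists if $d\ge5$, and in every dimension if the conductivity is known on a ball, however small. It is a distribution, chosen from the bounds on the class, whose potential has power-law cusps on nested spheres. It yields efficient estimators in the nonlinear experiment and a Bernstein–von Mises theorem for Gaussian priors conditioned on the class. If $d\le4$ and the conductivity is unknown everywhere, a degree argument excludes every source that is smooth near some boundary point, however singular it is elsewhere. For $d\le3$ the loss is polynomial once the potential has positive Sobolev regularity. For a pumping well in the plane, the exact nonlinear rate on $H^s$ balls about the constant conductivity is $N^{-(s-1)/(2s)}$, for large $s$ and every nonzero smooth weight.

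## 1 Experiment and results

The source in Darcy's problem is chosen by the experimenter. A smooth source forces a critical point of the potential, and such a point can destroy the Fisher information for smooth averages of the conductivity. We ask whether another single source avoids this loss. Critical points can be replaced by cusps, simultaneously for all conductivities in a bounded class. What remains is a topological obstruction. It acts exactly in dimensions at most four, and knowledge of the conductivity on any ball removes it.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain containing $0$, with closure diffeomorphic to a closed ball. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Put $L_fw=\operatorname{div}(f\nabla w)$ and $X=H^2\cap H_0^1(\Omega)$. A *source* is a bounded linear functional $g$ on $X$. For positive $f\in C^1(\overline\Omega)$, the potential $u_f\in L^2$ and its derivative $A_f$ in $f$ are defined by

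$$\langle u_f,L_fw\rangle=g(w),\qquad \langle A_fh,L_fw\rangle=-\langle u_f,L_hw\rangle\qquad(w\in X).\tag{1}$$

For $g\in L^2$ this is the usual solution of $L_fu=g$ with zero boundary values. Every square-integrable potential arises from a source, and finite measures are sources when $d\le3$. Call $g$ *admissible* if it has a density in $C^\infty(\overline\Omega)$ on the test functions supported near some one boundary point.

We observe $Y=u_f+N^{-1/2}\mathbb W$, with $\mathbb W$ white noise on $L^2(\Omega)$. Let $D$ be either empty or an open ball about $0$ with closure in $\Omega$. Fix an integer $s>d/2+1$, a radius $\eta>0$, and $f_*\in C^\infty(\overline\Omega)$ with $\min f_*>f_{\min}>0$. Set

$$T=\{h\in H^s(\Omega):h=0\text{ on }D\},\qquad \mathcal F=\{f\in f_*+T:\ \|f-f_*\|_{H^s}<\eta,\ \min f>f_{\min}\}.$$

A *weight* is a function $\psi\in C^\infty(\overline\Omega)$ that does not vanish identically outside $D$. The target is $\Phi(f)=\langle f,\psi\rangle$, and $R_N(\psi)$ is its minimax mean absolute error over $\mathcal F$.

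Let $\sigma_f\in(0,\infty]$ be the least constant such that $|\langle h,\psi\rangle|\le\sigma_f\|A_fh\|$ on $T$. The efficient information is $\sigma_f^{-2}$, and $\sqrt{2/\pi}\,\sigma_f$ is the local asymptotic minimax bound for $\sqrt N$ times the risk. If $\sigma_f<\infty$, there is a unique $z_f\in\overline{A_fT}$ with $\langle h,\psi\rangle=\langle A_fh,z_f\rangle$ on $T$, and $\|z_f\|=\sigma_f$.

**Theorem 1.** *Let $s\ge10d+70$, and suppose that $d\ge5$ or $D\ne\emptyset$. For every class $\mathcal F$ there is an admissible source, independent of $N$, for which every weight has the following properties.*

*(a) $\sup_{\mathcal F}\sigma_f<\infty$, and an estimator satisfies*

$$\sqrt N\,\mathbb E_f|\widehat\Phi-\Phi(f)|\le\sqrt{2/\pi}\,\sigma_f+o(1)$$

*uniformly on $\mathcal F$. In particular $R_N(\psi)\asymp N^{-1/2}$.*

*(b) Let $\alpha>s+d/2$. Take as prior the Gaussian measure with mean $f_*$ and Cameron–Martin space $T\cap H^\alpha$, conditioned on $\mathcal F$. If the truth $f_0$ lies in $\mathcal F\cap H^\alpha$, then the posterior law of $\sqrt N(\Phi(f)-\Phi(f_0))-\mathbb W(z_{f_0})$ converges to $\mathcal N(0,\sigma_{f_0}^2)$ in total variation, in probability.*

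By (b), equal-tailed credible intervals have asymptotically exact coverage and efficient length.

**Theorem 2.** *Let $d\le4$ and $D=\emptyset$. For every admissible source there are $\psi_0,\dots,\psi_d\in C^\infty(\overline\Omega)$ such that $\sqrt N R_N(\psi_i)\to\infty$ for some $i$. If $d\le3$ and $u_{f_*}\in H^\kappa(\Omega)$ with $0<\kappa\le1/2$, then for large $N$*

$$\max_iR_N(\psi_i)\ge cN^{-1/2+\kappa/(14s+8)}.$$

*This holds for every $\eta>0$ and on every bounded smooth domain.*

For admissible finite measures one may take any $\kappa<1/2$. Together the theorems show that, for $s\ge10d+70$, *an admissible source giving the parametric rate for all weights exists if and only if $d\ge5$ or $D\neq\emptyset$.* In the plane, both sides of this dichotomy occur for an ordinary pumping well.

**Theorem 3.** *Let $d=2$, $g=2\pi\delta_0$ and $s\ge90$, and let $\eta>0$ be arbitrary. If $D\ne\emptyset$, then (a) and (b) of Theorem 1 hold for this source. If $D=\emptyset$ and $f_*=1$, then every weight satisfies*

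$$R_N(\psi)\asymp N^{-(s-1)/(2s)}.$$

Thus the order $1/s$ of the loss in Theorem 2 is sharp in the plane.

Nickl and Paternain [14] showed that the efficient information in Darcy's problem can vanish for smooth weights. This separates it from the inverse problems with Bernstein–von Mises theorems in [13]. Liu, Chang and Hu [12] found the linearized rates for a smooth positive source with one nondegenerate minimum. Their Theorem 3.3(a) gives a polynomial loss at a smooth critical point when $d\le3$. Their Theorem 3.7 gives the parametric rate on small neighbourhoods when an effective dimension of the Hessian exceeds four. Their Remark 3.9 gives it in the linearized experiment when $f$ is known near the boundary and $\psi$ vanishes at the minimum. Theorem 1 needs no smallness and covers all weights. Theorem 2 needs neither a critical point nor a gradient flow.

Our starting point is the work of Schubr [16]. At a radial minimum of even order $p\ge4$, with $\psi(0)\neq0$, he found that the linearized rate is parametric exactly when $d>2p$. We use this inequality as a design rule, with the codimension of a hypersurface in place of $d$. It then asks for cusps of order $p<1/2$. Some device of this kind is useful for large classes: in three dimensions, no prescribed boundary datum prevents critical points for all conductivities [1]. Integration along the gradient flow goes back to Richter [15], and the one-step correction below follows [12, 16].

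The source of Theorem 1 is not a measure, and its potentials are bounded but have infinite Dirichlet energy. It can be approximated by smooth sources $g_N$ with $\|g_N-g\|_{X^*}=o(1/N)$, which changes the law of $Y$ by $o(N^{-1/2})$ in total variation. Theorem 2 concerns a source that is fixed as $N$ grows. We have not optimized the smoothness threshold.

A few facts hold for every source. The map $L_f:X\to L^2$ is an isomorphism, uniformly on $\mathcal F$, and $\|L_hw\|\le C\|h\|_{C^1}\|w\|_{H^2}$. By (1), $\langle u_f-u_q,L_fw\rangle=\langle A_q(f-q),L_qw\rangle$. With the resolvent identity this gives, for $f,q\in\mathcal F$,

$$\begin{gathered}\|u_f-u_q\|\asymp\|A_q(f-q)\|,\qquad \|A_qh\|\le C\|h\|_{C^1},\\ \|(A_f-A_q)h\|\le C\|f-q\|_{C^1}\|h\|_{C^1}.\end{gathered}\tag{2}$$

Fix $f_0\in\mathcal F$. Le Cam's two-point bound for $f_0$ and $f_0+\gamma h$, with $\gamma$ small and fixed, then gives

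$$R_N(\psi)\ge c|\langle h,\psi\rangle|\quad\text{if }h\in T,\ \|h\|_{H^s}\le1,\ \|A_{f_0}h\|\le N^{-1/2}.\tag{3}$$

In particular $R_N(\psi)\ge cN^{-1/2}$. All our positive results are deduced in Section 5 from

$$|\langle h,\psi\rangle|\le C\|\psi\|_{C^2}\|A_fh\|^{1-\nu}\|h\|_{H^s}^{\nu}\qquad(f\in\mathcal F,\ h\in T,\ \psi\in C^\infty(\overline\Omega)),\tag{4}$$

with $\nu=0$ or $\nu=1/s$.

## 2 A source with cusps on nested spheres

In this section and in Section 4, $\mathcal F$ is precompact in $C^4(\overline\Omega)$, and the constants in upper bounds are uniform on $\mathcal F$.

**Lemma 1.** *For $0<t\le t_0$, let $B(t,\cdot)$ be a vector field and $G(t,\cdot)$ a function on $S^{d-1}$. Suppose that both are continuous in $t$ with values in $C^2$ and belong to $H^1$ on each set $\{t>\delta\}$. Suppose also that, for some $0<t_1\le t_0$,*

$$\|B(t)\|_{C^2}+\|G(t)\|_{C^2}\le Ct^{-1/2}\quad(t\le t_0),\qquad|\partial_tB|+|\partial_tG|\le Ct^{-3/2}\quad(t\le t_1).$$

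*Then the solution of $\partial_tw+B\cdot\nabla_yw=G$ with $C^2$ data at $t_0$ is in $C^1\cap H^2$ on each set $\{t\ge\delta\}$. As a function of $x=ty$ it satisfies*

$$|D^jw(x)|\le C|x|^{-j}\qquad(0\le j\le2,\ |x|\le t_1).\tag{5}$$

*All bounds depend only on those assumed.*

*Proof.* The $C^2$ norms of $B(t)$ and $G(t)$ are integrable. Gronwall's inequality therefore bounds the first two $y$-derivatives of the characteristics, and $\sup_t\|w(t)\|_{C^2}\le C$. The equation gives $\|\partial_tw(t)\|_{C^1}\le Ct^{-1/2}$ and

$$\partial_t^2w=\partial_tG-\partial_tB\cdot\nabla_yw-B\cdot\nabla_y\partial_tw.$$

The right side is square integrable away from $t=0$ and is $O(t^{-3/2})$ near it. Passing to Cartesian derivatives gives (5). □

**Lemma 2.** *If $d\ge5$ or $D\ne\emptyset$, there is a source, smooth near $\partial\Omega$, for which (4) holds with $\nu=0$.*

*Proof.* By the disc theorem [9, §8.3], there is a diffeomorphism $\Xi$ from $\overline\Omega$ onto the closed unit ball that is the identity near $0$. Use the coordinates $t=|\Xi(x)|$ and $y=\Xi(x)/t$. Then $|\nabla t|$ is bounded above and away from zero on $\overline\Omega\setminus\{0\}$. Fix $0<p<1/2$. For large $k\in\pi(\mathbb N+\frac12)$ define

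$$U(1)=0,\qquad U'(t)=\operatorname{sign}(\sin kt)\,|\sin kt|^{p-1},\qquad g(w)=\langle U(t),\Delta w\rangle.$$

Since $U$ is smooth near $t=1$ and vanishes there, $g$ is smooth near the boundary. The function $U'$ is periodic with mean zero, so $\|U\|_{C^{0,p}}\le Ck^{p-1}$. Its reciprocal

$$\mu(t)=\operatorname{sign}(\sin kt)\,|\sin kt|^{1-p}$$

is bounded by one. It belongs to $H^1(0,1)$ because $p<1/2$.

*The flux.* Let $r\in H_0^1$ solve $L_fr=\operatorname{div}(U\nabla\log f)$. Substitution in (1) shows that $u_f=U/f+r$. Hence

$$f\nabla u_f=U'(t)\nabla t+J,\qquad J=f\nabla r-U\nabla\log f.$$

The global Schauder estimate in divergence form [6, Theorems 8.16, 8.33 and 8.34] gives $\|r\|_{C^{1,p}}+\|J\|_\infty\le Ck^{p-1}$, with $C$ independent of $k$ and $f$. Fix $k$ so large that $\|J\|_\infty\le\frac12\inf|\nabla t|$ throughout $\mathcal F$. Constants may now depend on $k$. The normalized flux

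$$V=\mu f\nabla u_f=\nabla t+\mu J$$

satisfies $V\cdot\nabla t\ge|\nabla t|^2/2$. Thus it crosses every level sphere, for every $f\in\mathcal F$.

*Regularity.* Away from the origin and the finitely many spheres $\{\sin kt=0\}$, Schauder estimates bound $J$ in $C^2$, up to $\partial\Omega$. Near one of these spheres, the equation for $r$ in local coordinates $(t,y)$ is

$$\partial_i(a^{ij}\partial_jr)=\partial_i(U(t)b^i),$$

with $a^{ij}$ and $b^i$ bounded in $C^3$. Difference quotients in $y$ commute with multiplication by $U(t)$. Two successive applications of the interior estimate [6, Theorem 8.32] to them bound $\partial_y^\beta r$ in $C^{1,p}$ for $|\beta|\le2$. So the $y$-derivatives of $J$ through order two are bounded and continuous.

The equation also expresses $\partial_t(a^{tt}\partial_tr)$ as $U'b^t$ plus a bounded function. It follows that $J\in W^{1,1}$ there, with $|\nabla J|\le C|U'|$. Consequently

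$$|\nabla(\mu J)|\le C(|\mu'|+1),$$

and $V$ is bounded in $H^1$ away from the origin.

Near the origin, $t=|x|$ and $|D^jU|\le C_j|x|^{-j}$. Apply the interior Schauder estimate on a fixed annulus to the uniformly bounded functions $(r(a\,\cdot)-r(0))/a$. This gives $|D^jJ|\le C|x|^{-j}$ for $j\le2$.

*The representer.* Let $\|\psi\|_{C^2}\le1$. The equation $V\cdot\nabla w=\mu f\psi$ has the form in Lemma 1, with

$$B=\frac{V\cdot\nabla y}{V\cdot\nabla t},\qquad G=\frac{\mu f\psi}{V\cdot\nabla t}.$$

Near the origin we have $\nabla t\cdot\nabla y=0$, $|\nabla y|\le C/t$ and $\mu=O(t^{1-p})$. There $B$ and $G$ are $O(t^{-p})$ in $C^2(S^{d-1})$, and their $t$-derivatives are $O(t^{-1-p})$. The lemma therefore applies, with $w=0$ at $t=1$. Its solution satisfies $\nabla u_f\cdot\nabla w=\psi$ almost everywhere.

If $d\ge5$, then (5) shows that $w\in X$ with bounded norm. Outside a ball $B_\delta$ about $0$, both $u_f$ and $h\nabla w$ are bounded $W^{1,1}$ functions, so we may integrate by parts in (1). The term on $\partial\Omega$ vanishes, and the term on $\partial B_\delta$ is $O(\delta^{d-2})$. Letting $\delta\to0$ gives

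$$\langle A_fh,L_fw\rangle=\int h\,\nabla u_f\cdot\nabla w=\langle h,\psi\rangle.$$

If $D\ne\emptyset$, multiply $w$ by a smooth function that vanishes near $0$ and equals one outside $D$. The product has bounded norm in $X$ in every dimension. It satisfies the same identity because $h=0$ on $D$. In both cases Cauchy–Schwarz gives (4). □

## 3 A degree obstruction in dimension at most four

If every weight had a representer, we could extend certain boundary maps to maps whose differential annihilates $\nabla u$. Their Jacobians would vanish, although the integral of a Jacobian is fixed by the boundary values. This is the mechanism in the analytic proof of Brouwer's theorem [5, §8.1.4]. It applies when $H^2\subset W^{1,d}$, that is, when $d\le4$. To treat potentials that are only in $L^2$, we use a commutator of DiPerna–Lions type [3].

Write $u,A,L$ for $u_{f_*},A_{f_*},L_{f_*}$. If a cutoff $\chi$ is supported where $g$ is smooth, then

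$$|\langle\chi u,Lw\rangle|=|g(\chi w)-\langle u,[L,\chi]w\rangle|\le C\|w\|_{H^1}\qquad(w\in X).$$

Hence $\chi u\in H_0^1$, and elliptic regularity shows that $u$ is smooth up to the boundary near some boundary point. Choose $E=(E_1,\dots,E_d)\in C^\infty(\overline\Omega;\mathbb R^d)$, supported in that neighbourhood, with

$$\int_\Omega\det DE=\int_{\partial\Omega}E_1\,dE_2\wedge\dots\wedge dE_d=1.$$

It suffices to take for $E_1$ a multiple of a bump, and for $E_2,\dots,E_d$ functions that are boundary coordinates on its support. Put

$$\psi_0=1,\qquad\psi_i=\nabla u\cdot\nabla E_i\quad(1\le i\le d).$$

For $h\in C_c^\infty(\Omega)$ and $w\in H^2(\Omega)$, write $b(h,w)=-\langle u,L_hw\rangle$. Then $b(h,E_i)=\langle h,\psi_i\rangle$, and $b(h,w)=\langle Ah,Lw\rangle$ when $w\in X$.

**Lemma 3.** *Let $M\ge1$ and $0\le\varepsilon\le1$. Suppose that $w_0,\dots,w_d\in X$ satisfy $\|w_i\|_{H^2}\le M$ and*

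$$|b(h,w_i)-\langle h,\psi_i\rangle|\le\varepsilon\|h\|_{H^s}\qquad(h\in C_c^\infty(\Omega)).$$

*If $d\le4$, then $\varepsilon>0$. If $d\le3$ and $u\in H^\kappa$ with $0<\kappa\le1/2$, then $M^7\varepsilon^{\kappa/(s+\kappa)}\ge c$.*

*Proof.* Put $v_0=w_0$ and $v_i=E_i-w_i$ for $i\ge1$. Extend these functions to $\mathbb R^d$ with $H^2$ norms at most $CM$. Let $c_0,\dots,c_d$ be the signed maximal minors of the matrix $(\nabla v_0,\dots,\nabla v_d)$, so that

$$\sum_{i=0}^dc_i\nabla v_i=0,\qquad c_0=\det D(v_1,\dots,v_d).$$

Since $d\le4$, each $w_i$ lies in $W_0^{1,d}(\Omega)$. Approximating it there by test functions gives $c_0\in L^1(\Omega)$ and $\int_\Omega c_0=\int_\Omega\det DE=1$.

For $0<\ell\le1\le\Lambda$, let

$$S=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>2\ell,\ \max_i|\nabla v_i(x)|\le\Lambda\}.$$

With a mollifier $\varphi_\ell$ supported in $B_\ell$, set $h_i=\varphi_\ell*(1_Sc_i)$. Then $h_i\in C_c^\infty(\Omega)$ and $\|h_i\|_{H^s}\le C\Lambda^d\ell^{-s}$. By the linear relation above, the field $Z=\sum_ih_i\nabla v_i$ equals

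$$Z(x)=\sum_i\int_S\varphi_\ell(x-x')\,c_i(x')\,\bigl(\nabla v_i(x)-\nabla v_i(x')\bigr)\,dx'.$$

A translation of length at most $\ell$ changes $\nabla v_i$ by at most $CM\ell$ in $L^2$. Applying this to the formula and to its derivative yields

$$\|Z\|\le C\Lambda^dM\ell,\qquad\|Z\|_{H^1}\le C\Lambda^dM.\tag{6}$$

Now $\sum_ib(h_i,v_i)=-\langle u,\operatorname{div}Z\rangle$. Up to errors $\varepsilon\|h_i\|_{H^s}$, the term with $i=0$ equals $\int h_0=\int_Sc_0$ and the others vanish. Therefore

$$1\le|\langle u,\operatorname{div}Z\rangle|+C\varepsilon\Lambda^d\ell^{-s}+\int_{\Omega\setminus S}|c_0|.\tag{7}$$

Suppose that $\varepsilon=0$. By (6), $\operatorname{div}Z$ tends weakly to zero in $L^2$ as $\ell\to0$. Letting then $\Lambda\to\infty$ contradicts (7).

For $d\le3$ the gradients have $L^6$ norm at most $CM$. The last term of (7) is thus at most $C(M^6\Lambda^{-3}+M^3\ell^{1/2})$. Since $Z$ has compact support in $\Omega$, interpolation in (6) gives

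$$|\langle u,\operatorname{div}Z\rangle|\le C\|u\|_{H^\kappa}\|Z\|_{H^{1-\kappa}(\mathbb R^d)}\le C\Lambda^dM\ell^\kappa.$$

Take for $\Lambda$ a large fixed multiple of $M^2$. Then $1\le CM^7(\ell^\kappa+\varepsilon\ell^{-s})$, and $\ell=\varepsilon^{1/(s+\kappa)}$ finishes the proof. □

*Proof of Theorem 2.* Define

$$\omega_{N,i}=\sup\{|\langle h,\psi_i\rangle|:h\in C_c^\infty(\Omega),\ \|h\|_{H^s}^2+N\|Ah\|^2\le1\}.$$

By (3), $R_N(\psi_i)\ge c\,\omega_{N,i}$. The sequence $\sqrt N\omega_{N,i}$ is nondecreasing. If it were bounded for every $i$, then $|\langle h,\psi_i\rangle|\le C\|Ah\|$. The Riesz theorem would give $z_i\in L^2$ with $\langle h,\psi_i\rangle=\langle Ah,z_i\rangle$. The functions $w_i=L^{-1}z_i$ would then satisfy the hypothesis of Lemma 3 with $\varepsilon=0$, which is impossible.

For the second assertion let $\omega=\max_i\omega_{N,i}$. We may assume $\omega\le1$. Apply the Riesz theorem on the graph $\{(h,\sqrt NAh)\}\subset H^s\times L^2$. It gives $z_i$ with

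$$\|z_i\|\le\sqrt N\omega,\qquad|\langle h,\psi_i\rangle-\langle Ah,z_i\rangle|\le\omega\|h\|_{H^s}.\tag{8}$$

Lemma 3 yields $1+\sqrt N\omega\ge c\,\omega^{-\beta}$, where $\beta=\kappa/(7s+7\kappa)$. Hence $\omega\ge cN^{-1/(2+2\beta)}$ for large $N$. Finally,

$$\frac12-\frac1{2+2\beta}=\frac{\kappa}{14s+16\kappa}\ge\frac\kappa{14s+8}.\qquad\square$$

The perturbations in this proof have compact support. Theorem 2 therefore persists when $f$ and its derivatives are known on $\partial\Omega$.

## 4 One well in the plane

Let $d=2$ and $g=2\pi\delta_0$.

**Lemma 4.** *Inequality (4) holds with $\nu=1/s$. If $D\ne\emptyset$, it holds with $\nu=0$.*

*Proof.* As in Lemma 2, write $u_f=f^{-1}\log|x|+r$, where now $r=-f^{-1}\log|x|$ on $\partial\Omega$. The function $L_fr=\operatorname{div}(\log|x|\,\nabla\log f)$ is bounded in $L^{4/3}$. So $r$ is bounded in $W^{2,4/3}\subset C^{0,1/2}$ [6, §9.6]. Schauder estimates for $(r(a\,\cdot)-r(0))/\sqrt a$ on a fixed annulus, and those up to the boundary, give

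$$f\nabla u_f=\frac{x}{|x|^2}+J,\qquad|D^jJ|\le C|x|^{-1/2-j}\quad(j\le2).\tag{9}$$

Thus $\nabla u_f$ has positive radial component on a fixed punctured disc $0<|x|\le t_0$. By Hopf's lemma it also points outward on $\partial\Omega$.

There are no critical points, by the classical index count [2]. Indeed $\nabla u_f$ has winding number one both on $\partial B_{t_0}$ and on $\partial\Omega$, while every critical point between them is isolated and has negative index [8]. The same argument applies on the $C^4$ closure of $\mathcal F$. By compactness, $|\nabla u_f|\ge c$ uniformly.

Let $\|\psi\|_{C^2}\le1$, and solve $\nabla u_f\cdot\nabla w=\psi$ with $w=0$ on $\partial\Omega$. Flow lines starting outside $B_{t_0}$ stay outside it and cross $\partial\Omega$ transversally in bounded time. So $w$ is bounded in $C^2$ there. In $B_{t_0}$, with $t_0$ small, (9) shows that the equation in polar coordinates satisfies the hypotheses of Lemma 1. Hence (5) holds.

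Multiply $w$ by a dilated cutoff that vanishes on $B_a$ and equals one outside $B_{2a}$. The product $w_a$ has $H^2$ norm at most $C/a$. The defect $\psi-\nabla u_f\cdot\nabla w_a$ is supported in $B_{2a}$ and is $O(a^{-2})$. By (1),

$$|\langle h,\psi\rangle|\le Ca^{-1}\|A_fh\|+C\|h\|_{L^\infty(B_{2a})}.\tag{10}$$

If $D\ne\emptyset$, a fixed $a$ with $B_{2a}\subset D$ gives (4) with $\nu=0$.

To bound the last term in general, we use a dual form of the moment corrections of [12, 16]. By the Bramble–Hilbert lemma there is a polynomial $P$ of degree less than $s$ with

$$|h(a\xi)-P(\xi)|\le Ca^{s-1}\|h\|_{H^s}\qquad(|\xi|\le2).$$

For $Z\in C_c^\infty(B_2)$ constant near zero, put $m_Z(P)=\int P\,|\xi|^{-2}\xi\cdot\nabla Z\,d\xi$. Testing (1) with $Z(\cdot/a)$ and using (9) gives

$$|m_Z(P)|\le C_Z\bigl(a^{-1}\|A_fh\|+a^{s-1}\|h\|_{H^s}+a^{1/2}\|P\|_{L^\infty(B_2)}\bigr).$$

These functionals separate polynomials. If they all vanish at $P$, those with $Z(0)=0$ force $\xi\cdot\nabla P=0$, so $P$ is constant. One with $Z(0)=1$ then gives $2\pi P=0$. Finitely many of them therefore control $\|P\|_{L^\infty(B_2)}$, and for $a\le a_0$ the last term can be absorbed. With (10),

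$$|\langle h,\psi\rangle|\le C\bigl(a^{-1}\|A_fh\|+a^{s-1}\|h\|_{H^s}\bigr)\qquad(0<a\le a_0).$$

Since $\|A_fh\|\le C\|h\|_{H^s}$, optimizing over $a$ gives (4) with $\nu=1/s$. □

**Lemma 5.** *If $D=\emptyset$ and $f_*=1$, then $R_N(\psi)\ge cN^{-(s-1)/(2s)}$ for every weight.*

*Proof.* Let $f$ be smooth and equal to one near $0$. Define the stream function $\theta_f$, modulo $2\pi$ and up to a constant, by $\nabla\theta_f=f\nabla^\perp u_f$. Then $\zeta=e^{u_f+i\theta_f}$ is holomorphic near $0$, with a simple zero. We first find such an $f\in\mathcal F$ for which

$$I(f)=\int_\Omega e^{i\theta_f}f\psi\ne0.$$

Suppose that $I(1)=0$. For $f=1$ the map $\zeta$ is a Riemann map. So $(\tau,\theta)=(u_1,\theta_1)$ are conformal coordinates that identify $\Omega\setminus\{0\}$ with a half-cylinder. In them,

$$\partial_\theta\theta_f=f\partial_\tau u_f,\qquad\partial_\tau\theta_f=-f\partial_\theta u_f.$$

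Let $\Delta_c=\partial_\tau^2+\partial_\theta^2$, and take $f=1+\varepsilon\Delta_c\beta$ with $\beta$ a real test function on the open half-cylinder. The compactly supported pair $(-\partial_\tau\beta,\partial_\theta\beta)$ solves the linearized system. It is therefore the derivative of $(u_f,\theta_f)$ at $\varepsilon=0$, for a suitable normalization of $\theta_f$. With $\widetilde\psi=\psi/|\nabla u_1|^2$, the derivative of $I(f)$ is

$$\iint e^{i\theta}(\Delta_c\beta+i\partial_\theta\beta)\,\widetilde\psi\,d\tau\,d\theta=\iint\beta\,e^{i\theta}(\Delta_c\widetilde\psi+i\partial_\theta\widetilde\psi)\,d\tau\,d\theta.$$

If this vanished for all $\beta$, the real function $\widetilde\psi$ would be independent of $\theta$ and affine in $\tau$. It tends to zero as $\tau\to-\infty$, so $\psi$ would vanish. Hence some $f_0\in\mathcal F$ of the required kind has $I(f_0)\ne0$. Choose the constant in $\theta_{f_0}$ so that $I(f_0)>0$.

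Take a smooth $\chi$ with $\chi=0$ on $[0,1]$, $\chi=1$ on $[2,\infty)$ and $\int t\chi'(t)\,dt=0$. For small $a$ put

$$h_a=f_0\cos(\theta_{f_0})\,\chi(e^{u_{f_0}}/a).$$

This function vanishes for $|x|\le ca$ and satisfies $|D^jh_a|\le C_j|x|^{-j}$. Thus $\|h_a\|_{H^s}\le Ca^{1-s}$, and $\langle h_a,\psi\rangle\to I(f_0)$ as $a\to0$.

Since $\theta_{f_0}$ is constant along the flow, $\operatorname{div}(h_a\nabla u_{f_0})$ is supported where $a\le|\zeta|\le2a$. Writing $w\in X$ there as a function of $\zeta$, we obtain

$$\langle A_{f_0}h_a,L_{f_0}w\rangle=-\int_0^{2\pi}\!\!\int_1^2\cos\theta\,\chi'(t)\,w(ate^{i\theta})\,dt\,d\theta.$$

The right side annihilates affine functions of $\zeta$. By the Bramble–Hilbert lemma its modulus is at most $Ca\|w\|_{H^2}$, so $\|A_{f_0}h_a\|\le Ca$. Apply (3) to a small fixed multiple of $a^{s-1}h_a$, with $a=N^{-1/(2s)}$. □

## 5 Estimators and posteriors in the nonlinear experiment

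Assume $s\ge10d+70$ and (4) with $\nu\in\{0,1/s\}$. We prove $R_N(\psi)\le CN^{-(1-\nu)/2}$ and, when $\nu=0$, properties (a) and (b). With Lemmas 2, 4 and 5, this proves Theorems 1 and 3.

Put $m=\lfloor d/2\rfloor+3$, so that $H^m\subset C^2$. For $f,q\in\mathcal F$, inequality (4) bounds $\|f-q\|_{H^{-m}}$ by $C\|A_q(f-q)\|^{1-\nu}$. Interpolate $H^m$ between $H^{-m}$ and $H^s$. Since

$$(1-\nu)\frac{s-m}{s+m}\ge1-\frac{2m+1}s\ge0.9,$$

we get

$$\|f-q\|_{C^1}\le C\|A_q(f-q)\|^{0.9}\le C\|u_f-u_q\|^{0.9}.\tag{11}$$

The metric entropy of $\mathcal F$ in $C^1$ at radius $\delta\le1$ is at most $C\delta^{-d/(s-1)}\le C\delta^{-1/5}$ [4]. The remainder

$$\rho_q(f)=u_f-u_q-A_q(f-q)$$

vanishes at $q$. By (2) and the convexity of $\mathcal F$, it is $C\epsilon$-Lipschitz from $C^1$ to $L^2$ on $\{f\in\mathcal F:\|f-q\|_{C^1}\le\epsilon\}$.

*The estimator.* Let $\mathbb W'$ be an auxiliary white noise and let $\lambda=\log N$. The observations

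$$Y'=Y+\lambda N^{-1/2}\mathbb W',\qquad Y''=Y-\lambda^{-1}N^{-1/2}\mathbb W'$$

are independent. Let $q$ be the least squares estimator from $Y'$ over a minimal $C^1$-net in $\mathcal F$ of radius $N^{-5/11}$. The usual union bound over the net gives $\mathbb E_f\|u_q-u_f\|^2\le C\lambda^2N^{-10/11}$. By (11) and Jensen's inequality,

$$\mathbb E_f\|f-q\|_{C^1}^2\le CN^{-4/5}.\tag{12}$$

For $z\in L^2$ depending only on $q$, set $\widehat\Phi=\Phi(q)+Y''(z)-\langle u_q,z\rangle$. This is measurable because $q$ takes finitely many values. With $h=f-q$,

$$\widehat\Phi-\Phi(f)=\bigl(\langle A_qh,z\rangle-\langle h,\psi\rangle\bigr)+\langle\rho_q(f),z\rangle+\sqrt{\frac{1+\lambda^{-2}}N}\,\|z\|\,\xi,\tag{13}$$

where $\xi$ is standard normal given $q$.

Let $\omega=N^{-(1-\nu)/2}$. By (4), $|\langle h,\psi\rangle|\le C\omega(\|h\|_{H^s}^2+N\|A_qh\|^2)^{1/2}$ on $T$. As in (8), there is $z$ with $\|z\|\le C\sqrt N\omega$ for which the first term of (13) is $O(\omega)$. By (12), the second has mean absolute value $O(\omega N^{-3/10})$. The risk is therefore $O(\omega)$.

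When $\nu=0$, inequality (4) bounds $\sigma_f$ uniformly. Following an idea of Javanmard and Montanari [10], take instead the element $z$ of least norm in the closed convex set

$$\bigl\{z:\ |\langle A_qh,z\rangle-\langle h,\psi\rangle|\le N^{-1/4}\|h\|_{C^1}\text{ for all }h\in T\bigr\}.$$

This set contains $z_q$, so $\|z\|\le C$. By (2), it contains $z_f$ when $\|f-q\|_{C^1}\le cN^{-1/4}$. Hence $\|z\|\le\sigma_f$ with probability $1-O(N^{-3/10})$. By (12), the first two terms of (13) have mean absolute value $o(N^{-1/2})$, uniformly in $f$. This proves (a). In both constructions, averaging over $\mathbb W'$ gives a function of $Y$ with no larger risk.

*The posterior.* Let $\nu=0$, $A=A_{f_0}$ and $H=T\cap H^\alpha$, and let $\Pi_0$ be the prior before conditioning. We compare the posterior with that of the linearized model, which is explicit as in [11].

The operator $A:H\to L^2$ is injective by (4). It factors through the embedding $H^\alpha\to H^m$, whose $j$th singular value is of order $j^{-(\alpha-m)/d}$ [4]. So there are an orthonormal basis $e_j$ of $H$ and orthonormal vectors $e_j'$ in $L^2$ with

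$$Ae_j=\tau_je_j',\qquad0<\tau_j\le Cj^{-5}.$$

Also $\sum_j\|e_j\|_{H^s}^2<\infty$, because $\alpha>s+d/2$. Write $f_0-f_*=\sum b_je_j$ with $b\in\ell^2$, and put $h=f-f_0=\sum h_je_j$ and $v=u_f-u_{f_0}$. The log-likelihood ratio and its linearization are

$$\mathcal L=\sqrt N\,\mathbb W(v)-\tfrac N2\|v\|^2,\qquad\mathcal L_0=\sqrt N\,\mathbb W(Ah)-\tfrac N2\|Ah\|^2.$$

Let $Q$ be the probability measure proportional to $e^{\mathcal L_0}\Pi_0$. With $\xi_j=\mathbb W(e_j')$, the coordinates are independent under $Q$, and

$$h_j\sim\mathcal N\Bigl(\frac{\sqrt N\tau_j\xi_j-b_j}{1+N\tau_j^2},\ \frac1{1+N\tau_j^2}\Bigr).\tag{14}$$

Completing the squares and using the decay of $\tau_j$ gives

$$\int e^{\mathcal L_0}d\Pi_0\ge e^{-|b|^2/2}\prod_j(1+N\tau_j^2)^{-1/2}\ge e^{-CN^{0.1}},\qquad\mathbb E\!\int\|Ah\|^2dQ\le CN^{-0.9}.\tag{15}$$

Independence in (14) and dominated convergence also give

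$$\mathbb E\!\int\|h\|_{H^s}^2dQ\le C\sum_j\frac{b_j^2}{(1+N\tau_j^2)^2}+2\sum_j\frac{\|e_j\|_{H^s}^2}{1+N\tau_j^2}\longrightarrow0.$$

Put $\epsilon=N^{-0.36}$ and $\mathcal B=\{f\in\mathcal F:\|h\|_{C^1}\le\epsilon\}$. The set $\mathcal F$ is open in $f_*+T$. The last two displays and (11) therefore show that $Q(\mathcal B)\to1$ in probability.

Dudley's entropy bound [7, §2.3] and the Lipschitz property of $\rho_{f_0}$ give $\mathbb E\sup_{\mathcal B}|\mathbb W(\rho_{f_0}(f))|\le C\epsilon^{1.9}$. Consequently

$$\mathbb E\sup_{\mathcal B}|\mathcal L-\mathcal L_0|\le C\bigl(N\epsilon^3+\sqrt N\epsilon^{1.9}\bigr)\longrightarrow0.\tag{16}$$

On $\mathcal F\setminus\mathcal B$, inequality (11) gives $\|v\|\ge cN^{-0.4}$. The set $\{f\in\mathcal F:\|v\|\le t\}$ has $C^1$-radius at most $Ct^{0.9}$. By Dudley's bound, the expected supremum of $|\mathbb W(v)|$ over it is at most $Ct^{0.81}$. Summing over dyadic $t$ yields

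$$\mathbb E\sup_{\mathcal F\setminus\mathcal B}\frac{|\mathbb W(v)|}{\|v\|^2}\le CN^{0.4\cdot1.19}=o(\sqrt N).$$

With probability tending to one, therefore, $\mathcal L\le-N\|v\|^2/4\le-cN^{0.2}$ on $\mathcal F\setminus\mathcal B$. By (15) and (16), the posterior mass of this set tends to zero. It then follows from (16) that the total variation distance between the posterior and $Q$ tends to zero in probability.

Finally, $H$ is dense in $T$, by local dilation near $\partial D$ and mollification. Hence $z_{f_0}=\sum z_je_j'$ and $\langle e_j,\psi\rangle=\tau_jz_j$. By (14), $\sqrt N\langle h,\psi\rangle$ is normal under $Q$, with mean and variance

$$\sum_jz_j\,\frac{N\tau_j^2\xi_j-\sqrt N\tau_jb_j}{1+N\tau_j^2},\qquad\sum_jz_j^2\,\frac{N\tau_j^2}{1+N\tau_j^2}.$$

By dominated convergence, the mean tends to $\mathbb W(z_{f_0})$ in quadratic mean and the variance tends to $\sigma_{f_0}^2>0$. This proves (b). □
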